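# The Admissible Range in Annealed Replication: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

The annealed replication heuristic of Bomze, Budinich, Pelillo and Rossi rests on the following theorem. Let $A$ be symmetric, and let the barycenter $x^S$ of a face of the standard simplex be a local maximizer of $y'Ay$ over the simplex. Then $x^S$ is also a local maximizer of $y'(A+\alpha I)y$ when $\alpha$ lies strictly between two explicit bounds. Below the lower bound it is unstable under the replicator dynamics, and almost no interior trajectory converges to it. We give a short, self-contained proof. Local optimality comes from factoring a difference of squares, and instability from the classical observation that one coordinate grows exponentially. No linearization, invariant manifold or second-order sufficiency theorem is needed. The proof requires only that $x^S$ be stationary, and below the lower bound it excludes convergence from every interior starting point.

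## 1 Introduction

The maximum clique problem asks for a largest set of pairwise adjacent vertices in a graph. Motzkin and Straus [9] expressed it as the maximization of $y'Ay$ over the standard simplex, where $A$ is the adjacency matrix. Bomze [2] showed that, once $\frac12 I$ is added to $A$, the local maximizers correspond exactly to the maximal cliques. A local method such as the replicator dynamics can therefore find maximal cliques, but it may stop at a small one.

Bomze, Budinich, Pelillo and Rossi [3] proposed to work with $A+\alpha I$ and to vary $\alpha$ so that unwanted solutions lose their stability. Their main result, Theorem 6 of [3], specifies a range of $\alpha$ in which a solution survives and a range in which it is avoided. (All references to [3] concern the 1998 manuscript.) Their proof obtains local optimality from asymptotic stability. It uses the equivalence of these two notions, a formula for the external eigenvalues of the linearized flow, and a theorem on attraction within a face. Non-convergence is then derived from the center-stable manifold theorem.

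Shorter routes to local optimality use general optimization theory. For adjacency matrices and $0<\alpha<1$, Hungerford and Rinaldi [7, Proposition 2.5], who also allow other regularizers, verify the second-order sufficient condition. So do Miri, Emami and Wang [8, Theorem 3.1]. The same method works for general symmetric matrices, as does the characterization of local solutions of quadratic programs in [4]. These arguments leave one step to a general theorem: the passage from inequalities along individual directions to an inequality on a whole neighborhood. For the second-order condition, that step is usually proved by contradiction, extracting a limit from a sequence of normalized directions.

Here a single identity performs that step. Given a point $y$ near $x^S$, we spread its mass outside $S$ evenly over $S$. The resulting gain in the objective is a sum of visibly non-negative terms, and on the face of $S$ the comparison with $x^S$ is just the definition of the upper bound.

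Both ideas in the proof have precedents. Improving a point of the simplex by transferring the mass of coordinates that ought to vanish is a device of active-set methods. The closest statement we know is due to Cristofari, De Santis, Lucidi and Rinaldi [5, Proposition 2], who move the mass to one coordinate and use a Lipschitz estimate. Our instability argument is the standard proof that stable rest points and limits of interior trajectories are Nash equilibria; see Bomze [1], Nachbar [10] and the textbook [6]. We write it out for both time models and claim no novelty for it. What we contribute is the direct proof assembled from these ideas, which invokes none of the cited results.

Section 2 fixes notation. Section 3 proves the theorem and deduces its consequences for graphs, including Theorems 7 and 8 of [3]. Section 4 examines the two ends of the range on small graphs, and Section 5 sums up.

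## 2 The program and its dynamics

### 2.1 A parametrized quadratic program

Let $V=\{1,\dots,n\}$. We write $e_1,\dots,e_n$ for the standard basis of $\mathbb R^n$, $e$ for the all-ones vector, a prime for transposition, and $\|\cdot\|$ for the Euclidean norm. The standard simplex is

$$S^n=\{y\in\mathbb R^n : y\ge 0,\ e'y=1\},$$

and a point of it is *interior* if all its coordinates are positive. The *characteristic vector* of a non-empty set $S\subseteq V$ is $x^S=|S|^{-1}\sum_{i\in S}e_i$.

Throughout, $A$ is a real symmetric $n\times n$ matrix, $\alpha$ is a real number, and $M=(m_{ij})=A+\alpha I$. We study the program

$$\text{maximize } f(y)=y'My \quad\text{subject to } y\in S^n. \tag{1}$$

Neighborhoods and local maximizers are always taken relative to $S^n$.

### 2.2 Replicator equations

Put $g_i(y)=(My)_i-f(y)=(e_i-y)'My$. In continuous and in discrete time, the replicator equations read

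$$\dot y_i=y_i\,g_i(y), \tag{2}$$

$$y_i(t+1)=y_i(t)\,\frac{\kappa+(My(t))_i}{\kappa+f(y(t))}. \tag{3}$$

The discrete model needs non-negative payoffs, so $\kappa$ is any constant with $\kappa+m_{ij}\ge0$ for all $i,j$. For non-negative $M$, the choice $\kappa=0$ gives the equation in [3]. A statement about (3) at a point presupposes that the map is defined there, that is, that its denominator is positive.

Both dynamics preserve $S^n$. A point $y$ is stationary exactly when $g_i(y)=0$ for all $i$ with $y_i>0$. A stationary point is *unstable* if some neighborhood of it is left by trajectories that start arbitrarily close to it.

From an interior starting point, a coordinate $y_i(t)$ stays positive for all $t$, provided in case (3) that $\kappa+m_{ij}>0$ for some $j$. Under (2) this holds because $y_i(t)=y_i(0)\exp\int_0^t g_i(y(s))\,ds$. Under (3) it follows by induction: as $M$ is symmetric, positivity of $y_i(t)$ and $y_j(t)$ implies positivity of $y_i(t+1)$ and $y_j(t+1)$.

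## 3 The admissible range of the parameter

Fix a non-empty set $S\subseteq V$, and put $m=|S|$ and $x=x^S$. The directions along the face of $S$ form the space

$$T=\{v\in\mathbb R^n : e'v=0,\ v_i=0 \text{ for } i\notin S\}.$$

The two bounds of [3] are

$$\gamma_S=m\max_{i\notin S}\,[(Ax)_i-x'Ax],\qquad \beta_S=\min\{-v'Av : v\in T,\ \|v\|=1\},$$

with $\gamma_S=-\infty$ if $S=V$ and $\beta_S=+\infty$ if $m=1$. Thus $\beta_S$ is the smallest eigenvalue of the form $-A$ on $T$, computed in an orthonormal basis. Section 4 explains why this normalization is necessary.

In [3], $x$ is assumed to be a local maximizer of $y'Ay$. We need only that

$$(Ax)_i \text{ has the same value for all } i\in S. \tag{4}$$

A local maximizer satisfies (4), since for $i,j\in S$ both directions $\pm(e_i-e_j)$ are feasible at $x$.

The common value in (4) is $x'Ax$, and $g_i(x)=(Ax)_i-x'Ax+\alpha(x_i-1/m)$. Hence (4) gives

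$$g_i(x)=0\quad(i\in S),\qquad \max_{i\notin S}g_i(x)=\frac{\gamma_S-\alpha}{m}. \tag{5}$$

In particular $x$ is stationary, and $v'Mx=0$ for $v\in T$. For non-zero $v\in T$ we therefore have

$$f(x+v)-f(x)=v'Av+\alpha\|v\|^2\le(\alpha-\beta_S)\|v\|^2. \tag{6}$$

The following statement contains Theorem 6 of [3].

**Theorem 1** *Let $A$ be symmetric and let $x=x^S$ satisfy (4), as it does if it is a local maximizer of $y'Ay$ over $S^n$.*

*(a) If $\gamma_S<\alpha\le\beta_S$, then $x$ is a local maximizer of (1). It is strict if $\alpha<\beta_S$.*

*(b) If $\alpha<\gamma_S$, then $x$ is an unstable stationary point of (2), and no trajectory with an interior starting point converges to $x$. The same holds for (3) whenever it is defined at $x$.*

**Proof.** (a) For $y\in S^n$, spread the mass outside $S$ evenly over $S$:

$$z=y-\sum_{i\notin S}y_i\,(e_i-x).$$

Then $z-x\in T$, so $f(z)\le f(x)$ by (6). Since $M$ is symmetric,

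$$f(y)-f(z)=(y-z)'M(y+z)=\sum_{i\notin S}y_i\,(e_i-x)'M(y+z). \tag{7}$$

As $y\to x$ we have $z\to x$, so the coefficient of $y_i$ in (7) tends to $2g_i(x)$, which is negative by (5). Hence, for all $y\in S^n$ near $x$,

$$f(y)\le f(z)\le f(x).$$

The first inequality is strict unless $y=z$. If $\alpha<\beta_S$, the second is strict unless $z=x$.

(b) By (5), some $i\notin S$ has $g_i(x)>0$, that is, $(Mx)_i>f(x)$. By continuity there are $c>0$ and a neighborhood $U$ of $x$ on which $g_i\ge c$ in case (2), and on which the fraction in (3) is at least $1+c$ in case (3).

From an interior starting point, $y_i(t)$ stays positive by Section 2.2; in case (3), note that $\kappa+(Mx)_i>0$ forces some $\kappa+m_{ij}>0$. If the trajectory remained in $U$ from some time on, $y_i(t)$ would grow exponentially, contradicting $y_i(t)\le1$. So it does not converge to $x$. Since interior points lie arbitrarily close to $x$, this also proves instability. $\square$

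The bounds cannot be improved. The first half of the next observation is a case of Proposition 3 of [3].

**Proposition 2** *If $x=x^S$ satisfies (4) and is a local maximizer of (1), then $\gamma_S\le\alpha\le\beta_S$.*

**Proof.** The derivative of $f$ at $x$ in the feasible direction $e_i-x$ is $2g_i(x)$, so (5) gives $\gamma_S\le\alpha$. If $m\ge2$, let $v\in T$ be a unit vector attaining $\beta_S$. For small $s$ we have $x+sv\in S^n$ and $f(x+sv)-f(x)=(\alpha-\beta_S)s^2$. Hence $\alpha\le\beta_S$. $\square$

Now let $A$ be the adjacency matrix of a simple graph on $V$, and let $d_S(i)$ be the number of neighbors of $i$ in $S$. A clique $S$ is *maximal* if $d_S(i)\le m-1$ for all $i\notin S$, and *strictly maximal* if $d_S(i)\le m-2$ for all $i\notin S$. We recover Theorems 7 and 8 of [3], together with the known converse of the latter (see [2] for $\alpha=\frac12$, and [7]).

**Corollary 3** *Let $A$ be the adjacency matrix of a simple graph.*

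*(a) If $S$ is a strictly maximal clique, then $]-1,1[\ \subseteq\ ]\gamma_S,\beta_S[$.*

*(b) If $0<\alpha<1$, the local maximizers of (1) are exactly the characteristic vectors of maximal cliques, and all of them are strict.*

**Proof.** For a clique $S$ we have $(Ax^S)_i=(m-1)/m$ on $S$, so (4) holds. Also $v'Av=(e'v)^2-\|v\|^2=-\|v\|^2$ on $T$. Thus

$$\gamma_S=\max_{i\notin S}d_S(i)-m+1,\qquad \beta_S\ge1,$$

with $\beta_S=1$ if $m\ge2$. This gives (a).

Let $0<\alpha<1$. A maximal clique has $\gamma_S\le0$, so $x^S$ is a strict local maximizer by Theorem 1.

Conversely, let $y$ be a local maximizer and put $S=\{i: y_i>0\}$. For distinct $i,j\in S$, both $d=e_i-e_j$ and $-d$ are feasible directions at $y$. Therefore

$$d'My=0,\qquad d'Md=2(\alpha-a_{ij})\le0.$$

The inequality forces $a_{ij}=1$, so $S$ is a clique. The equation then reads $(\alpha-1)(y_i-y_j)=0$, so $y=x^S$. Finally, Proposition 2 gives $\gamma_S\le\alpha<1$, so $S$ is maximal. $\square$

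## 4 Two examples at the ends of the range

The first example concerns the normalization of $\beta_S$. Take three vertices and the single edge $S=\{1,2\}$. Then $x=x^S$ maximizes $y'Ay=2y_1y_2$, and $\gamma_S=-1$, $\beta_S=1$. Along the edge,

$$f(x+s(e_1-e_2))-f(x)=2(\alpha-1)s^2.$$

In [3], the action of a matrix on $T$ is displayed in the basis $e_i-e_1$, which is not orthonormal. Here that formula represents $-A$ by the $1\times1$ matrix $(2)$. With $2$ as the upper bound, the theorem would fail for $1<\alpha<2$. The proofs of Proposition 5 and Theorem 7 in [3] use the orthonormal value, as we do. By Proposition 2, no larger value is ever valid.

The second example shows that the two bounds do not decide local optimality at $\alpha=\gamma_S$. Take the path with edges $\{1,2\}$ and $\{2,3\}$, and let $S=\{1,2\}$, so that $\gamma_S=0$ and $\beta_S=1$. At $\alpha=0$,

$$f(y)=2y_2(1-y_2)\le\tfrac12=f(x^S),$$

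so $x^S$ is a maximizer. Now add a vertex $4$ adjacent to $2$ and $3$. Both bounds are unchanged, but

$$f\left(\tfrac12-2s,\ \tfrac12,\ s,\ s\right)=\tfrac12+2s^2\qquad(0\le s\le\tfrac14),$$

so $x^S$ is no longer a local maximizer. That a maximal clique can fail in this way at $\alpha=0$ was pointed out, on another graph, in [7].

## 5 Conclusions

For a stationary characteristic vector of a symmetric matrix, the admissible range follows from the two elementary relations (5) and (6). When $\gamma_S<\alpha\le\beta_S$, identity (7) shows that moving a nearby point onto the face of $S$ cannot lower the objective, and $x^S$ is optimal on that face. When $\alpha<\gamma_S$, one coordinate outside $S$ grows exponentially near $x^S$, so no trajectory from the interior converges to it.

The last conclusion holds for every interior starting point, which is useful because the heuristic of [3] starts deterministically at the barycenter of the simplex. The random-graph estimates used there to choose the annealing schedule are a separate matter and have not been treated here.
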